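# The price of ignoring the annotator: structured output learning with labels missing not at random

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning of predictors with $k$ finite-valued labels, under a bounded additive loss normalized by $k$, when the choice of annotated labels depends on the labels in an unknown way. We assume that the annotation mechanism lies within Kullback–Leibler divergence $B$ of a missing-at-random mechanism. That mechanism must annotate, among others, a label-independent random set of parts which misses each set $S$ with probability at most $e^{-\rho|S|}$. We prove that a likelihood-based learner which ignores the mechanism has limiting excess risk $O(\sqrt{B\log(e/\rho)/(\rho k)})$. When $\rho k\ge\log(e/\rho)$, this rate, capped at one, is minimax optimal, including the logarithm. For fixed $\rho$, the worst-case limiting excess risk thus vanishes as $k$ grows exactly when $B=o(k)$. In contrast, dropping the missing labels from the loss can fail at $B=\log 2$. For any input-independent distribution of annotated sets and any bound on their mutual information with the labels, the same learner is minimax optimal for the binary Hamming loss within a factor of four. We also characterize the distributions which tolerate every dependence of size $o(k)$.

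**Keywords:** missing labels, missing not at random, ignorability, structured output learning

## 1. Introduction

This paper asks when a structured predictor can be learned from partial annotations if the annotator's choice of parts depends on the labels. Antoniuk, Franc and Hlaváč (2015) proved consistency of the partial loss, which discards the missing labels. They assumed that the annotated set and the labels are independent given the input. The classical justification for ignoring an annotation mechanism requires the labels to be *missing at random* (MAR), meaning that the mechanism depends only on what it reveals (Rubin, 1976). An annotator who sees more than the input and skips the difficult parts can violate both assumptions.

We show that with many parts the assumption may fail by a large amount at little cost. Section 2 describes a standard procedure: fit the marginal likelihood of the observed labels, impute the missing ones, and run a supervised learner. Section 3 measures the violation by the divergence $B$ from a MAR mechanism satisfying a covering condition with parameter $\rho$. If parts are annotated independently at rate $\rho$, then $\rho k$ is the expected number of annotated labels per example. Our main result, proved in Section 4, bounds the limiting excess risk by a constant times

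$$\sqrt{\frac{B\log(e/\rho)}{\rho k}}.$$

The learner knows neither the mechanism nor $B$ nor $\rho$, and $B$ may tend to infinity with $k$. Section 5 gives a matching lower bound for $\rho k\ge\log(e/\rho)$. It also treats an arbitrary input-independent distribution of annotated sets, with $B$ bounding mutual information. There we obtain optimality within a factor of four, and a necessary and sufficient condition for tolerating all $B=o(k)$. Section 6 concludes. All results are statistical; we do not claim that the likelihood can be maximized efficiently.

Survey methodologists have long argued that including many variables makes ignorable methods safer (Collins et al., 2001). Our results give a precise form of this belief. Nonparametric consistency under exact MAR is studied by Chérief-Abdellatif and Näf (2026) and Zou et al. (2026), and Morikawa et al. (2026) give a weaker exact condition. Sensitivity analyses treat local departures (Copas and Eguchi, 2005) or a contaminated fraction of examples (Ma et al., 2024; Verchand et al., 2026). Here every example may be affected, and the departure need not be small.

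Many coordinates have also been used to correct selection bias through low-rank or latent factor models (Ma and Chen, 2019; Wang and Blei, 2019; Jedra et al., 2023). Our work differs in two respects: no model of the mechanism is fitted, and the label distribution is unrestricted. Our characterization resembles that of Chatterjee (2020) for patterns allowing low-rank matrix completion. Bounding bias by mutual information is an idea of Russo and Zou (2016). After our reduction, their argument handles independently sampled parts. General covering distributions need a different proof and have a different rate.

## 2. Setting

We recall the supervised problem in Section 2.1 and introduce missing labels in Section 2.2. Logarithms are natural, $\mathrm{KL}$ is the Kullback–Leibler divergence, and $I$ is mutual information.

### 2.1. Fully supervised setting

Let $\mathcal X$ be a standard Borel space, $\mathcal V$ a set of $k$ parts, and $\mathcal Y,\mathcal T$ finite sets of labels and decisions. We consider additive losses

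$$\ell(y,t)=\frac1k\sum_{v\in\mathcal V}\ell_v(y_v,t_v),\qquad \ell_v:\mathcal Y\times\mathcal T\to[0,1]. \tag{1}$$

The *binary Hamming loss* has $\mathcal Y=\mathcal T=\{0,1\}$ and $\ell_v(y_v,t_v)=\mathbf 1[y_v\ne t_v]$. A decision function $h:\mathcal X\to\mathcal T^{\mathcal V}$ has risk $R(h)=\mathbb E\,\ell(y,h(x))$, and $R_*=\inf_hR(h)$ is the Bayes risk.

### 2.2. Learning with missing labels

The *mask* $z\subseteq\mathcal V$ is the set of annotated parts, and $a=(z,y_z)$ is the annotation. Let $P$ be the distribution of $(x,y,z)$. We write $p(y\mid x)$ for its label distribution and $P(z\mid x,y)$ for its annotation mechanism. A learner maps $m$ independent copies of $(x,a)$ to a decision function $h_m$. Its *limiting excess risk* is

$$\mathcal E(P)=\limsup_{m\to\infty}\ \mathbb E R(h_m)-R_*.$$

A *model* is a conditional distribution $q(y\mid x)$, and $q_z(y_z\mid x)$ denotes its marginal on $z$. The marginal log-loss, used for example to train conditional random fields from incomplete annotations (Tsuboi et al., 2008), has risk

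$$R^\psi(q)=-\mathbb E\log q_z(y_z\mid x).$$

Put $\eta(q)=R^\psi(q)-R^\psi(p)$. Note that $R^\psi(p)\le k\log|\mathcal Y|$, and that $\eta(q)$ can be negative when MAR fails. We consider only models with $R^\psi(q)<\infty$.

**Definition 1** *The completion of $(x,a)$ by $q$ is a labelling $\tilde y$ drawn from $q(\cdot\mid x)$ conditioned on $\tilde y_z=y_z$. The completed risk is $R_q(h)=\mathbb E\,\ell(\tilde y,h(x))$.*

Both $R^\psi$ and $R_q$ can be estimated from partially annotated examples without reference to the mechanism.

## 3. Statistical model of label-dependent annotations

A *design* is a distribution $\mu$ of a random set $s\subseteq\mathcal V$. Throughout, $0<\rho\le1$ and $L=\log(e/\rho)$.

**Definition 2** *A design is $\rho$-covering if $\mu(s\cap S=\emptyset)\le e^{-\rho|S|}$ for every $S\subseteq\mathcal V$.*

Equivalently, the complement of $s$ is $e^{-\rho}$-spread in the sense of Talagrand (2010). A design is $\rho$-covering if, in some order, each part is selected with conditional probability at least $\rho$ given the earlier choices. A uniformly random set of fixed size at least $\rho k$ is also $\rho$-covering, and so is any mixture of $\rho$-covering designs.

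**Definition 3** *A reference mechanism is a conditional distribution $\pi(s,z\mid x,y)$ on pairs $s\subseteq z\subseteq\mathcal V$ such that:*

1. *$\pi(s,z\mid x,y)$ depends on $y$ only through $y_z$.*
2. *The distribution $\mu(s\mid x)$ of the core $s$ does not depend on $y$.*

*We say that $P$ has property $A(\rho,B)$ if there is a reference mechanism, with every $\mu(\cdot\mid x)$ being $\rho$-covering, such that*

$$\mathbb E\,\mathrm{KL}\big(P(z\mid x,y)\,\|\,\pi(z\mid x,y)\big)\le B. \tag{2}$$

The core is a device of the analysis and is never observed. The choice $s=z$ shows that if $P(z\mid x)$ is $\rho$-covering, then $A(\rho,B)$ holds with $B=I(y;z\mid x)$. In particular, property A of Antoniuk et al. (2015) implies $A(\rho/k,0)$.

**Example applications** Consider an annotator who visits each part once and annotates it with probability at least $\rho$. The order and the probabilities may depend on $x$ and on the labels revealed so far. We can realize each choice by a coin of bias $\rho$ which forces annotation, followed if necessary by a second coin. The forced parts form a $\rho$-covering core, so $B=0$.

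Now let the annotator's policy depend also on a hidden variable with $N$ values, such as head pose, which is related to $(x,y)$ arbitrarily. The uniform mixture $\pi$ of the $N$ policies is a reference mechanism and $P(z\mid x,y)\le N\pi(z\mid x,y)$. Hence we may take $B=\log N$, whatever $k$ is.

For a continuous example, let the hidden variable $u$ lie in the unit ball of $\mathbb R^d$. Given $(x,y,u)$, let the parts be annotated independently with log-odds $c_v(x)+\langle w_v(x),u\rangle$, where $\|w_v(x)\|\le1$ and the probabilities are at least $\rho$ on the whole ball. Take $\pi$ to be the uniform mixture over a $k^{-1/2}$-net of size at most $(1+2\sqrt k)^d$. Changing log-odds by $\delta$ costs divergence at most $\delta^2/8$, so we may take $B=d\log(1+2\sqrt k)+1/8$.

## 4. Consistency of the completed risk

Our main result says that completed examples can stand in for fully annotated ones, even when the model is inaccurate and the mechanism is not MAR.

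**Theorem 4** *Let $P$ have property $A(\rho,B)$. For every model $q$, every loss (1) and every decision function $h$,*

$$|R(h)-R_q(h)|\le94\sqrt{\frac{(2B+\eta(q))L}{\rho k}}.$$

For fixed $\rho$, it therefore suffices that the violation and the excess log-loss be small *per label*.

The proof has two steps. The first shows that neither the true labels nor the completed labels carry much information about the core. It uses the divergence identity underlying the EM algorithm (Csiszár and Tusnády, 1984).

**Lemma 5** *Let $\pi$ be any reference mechanism satisfying (2), and put*

$$K(q)=\mathbb E\log\frac{P(a\mid x)}{q_z(y_z\mid x)\,\pi(z\mid x,y_z)}.$$

*Then*

$$0\le K(q)\le B+\min\big\{\eta(q),\ \mathbb E\,\mathrm{KL}(p(\cdot\mid x)\|q(\cdot\mid x))\big\}. \tag{3}$$

*Moreover, there is a random set $s\subseteq z$, with conditional distribution $\nu(\cdot\mid x)$, such that*

$$I(y;s\mid x)+\mathbb E\,\mathrm{KL}(\nu(\cdot\mid x)\|\mu(\cdot\mid x))\le B,\qquad I(\tilde y;s\mid x)\le K(q). \tag{4}$$

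PROOF: We suppress $x$; all divergences are averaged over it. By condition 1 of Definition 3, $q_z(y_z)\pi(z\mid y_z)$ is the distribution of $a$ under $q(y)\pi(z\mid y)$. Thus $K(q)$ is a divergence, and data processing gives $0\le K(q)\le\mathrm{KL}(p\|q)+B$. In particular $K(p)\le B$. Since $K(q)=K(p)+\eta(q)$, we obtain (3).

Given $a$, draw $s$ with probability $\pi(s,z\mid y_z)/\pi(z\mid y_z)$, independently of $y$ and $\tilde y$. The denominator is almost surely positive by (2). The distribution of $(\tilde y,z,s)$ is

$$P(a)\,\frac{q(\tilde y)}{q_z(\tilde y_z)}\,\frac{\pi(s,z\mid\tilde y_z)}{\pi(z\mid\tilde y_z)},\qquad a=(z,\tilde y_z).$$

Its divergence from $q(\tilde y)\pi(s,z\mid\tilde y)$ equals $K(q)$. Summing out $z$ and using condition 2 shows that the distribution of $(\tilde y,s)$ has divergence at most $K(q)$ from $q\times\mu$.

Similarly, the divergence of $(y,z,s)$ from $p(y)\pi(s,z\mid y)$ is the left side of (2). Hence $(y,s)$ has divergence at most $B$ from $p\times\mu$. The divergence from a product distribution is the mutual information plus the divergences of the two marginals, which gives (4). ■

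The second step shows that two such vectors, if they agree on the core, have nearly the same means on most parts.

**Lemma 6** *Let $\mu$ be $\rho$-covering and let $s$ have distribution $\nu$. Let $f,g$ be finitely valued random vectors in $[0,1]^{\mathcal V}$ with $f_v=g_v$ whenever $v\in s$. If $I(f;s)+I(g;s)+\mathrm{KL}(\nu\|\mu)\le J$, then*

$$\frac1k\sum_{v}\mathbb E\big|\mathbb E[f_v-g_v\mid s]\big|\le94\sqrt{\frac{JL}{\rho k}}.$$

We outline the argument and defer the details to the appendix. The set where $f$ and $g$ differ avoids $s$, and a covering design has no large avoided set that can be described with little information. This is not yet a proof, because the pair $(f,g)$ can reveal almost everything about $s$ even when each vector alone is independent of it. We therefore discard the coupling. Given $s$, we draw independent copies of $f$ and of $g$, and compare their averages. This locates the parts where the conditional means differ, at an information cost proportional to the number of copies.

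PROOF OF THEOREM 4: Put $f_v=\ell_v(y_v,h_v(x))$ and $g_v=\ell_v(\tilde y_v,h_v(x))$. These agree on $s\subseteq z$. Apply Lemma 6 conditionally on $x$. Data processing, (4) and Jensen's inequality give

$$|R(h)-R_q(h)|\le94\sqrt{\frac{(B+K(q))L}{\rho k}}. \tag{5}$$

The theorem follows from (3). ■

### 4.1. Learning from a finite sample

Let $\mathcal Q$ be a finite set of models and $\mathcal H$ a finite set of decision functions. Given $2m$ examples, minimize the empirical marginal log-loss over $\mathcal Q$ on the first $m$, obtaining $\hat q$. Complete the other $m$ examples by $\hat q$. Let $\hat h$ minimize the empirical loss over $\mathcal H$ on the completed examples.

**Theorem 7** *Let $P$ have property $A(\rho,B)$. Suppose that $q(y\mid x)\ge e^{-bk}$ for all $q\in\mathcal Q$, $x$ and $y$, and put $\alpha=\min_{q\in\mathcal Q}\mathbb E\,\mathrm{KL}(p(\cdot\mid x)\|q(\cdot\mid x))$. With probability at least $1-\delta$,*

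$$R(\hat h)-\min_{\mathcal H}R\le188\sqrt{\frac{(4B+3\alpha+2)L}{\rho k}+\frac{8bL\log(2|\mathcal Q|/\delta)}{\rho m}}+\sqrt{\frac{2\log(4|\mathcal H|/\delta)}m}.$$

The sample size needed does not depend on the complexity of the mechanism. The class $\mathcal H$ need not contain the Bayes predictor.

To remove the approximation errors, fix nested finite partitions $\Pi_j$ generating the Borel sets of $\mathcal X$. Let $\mathcal H_j$ contain the decision functions constant on their cells. Let $\mathcal Q_j$ contain the cellwise constant models whose probabilities are positive multiples of $2^{-j}$; this class is nonempty for large $j$. The *likelihood learner* runs the procedure above with $j=j(m)\to\infty$ so slowly that, for large $m$,

$$j(1+\log|\mathcal Q_j|)+\log|\mathcal H_j|\le\sqrt m.$$

**Corollary 8** *For all $\rho$ and $B$, and every $P$ with property $A(\rho,B)$, the likelihood learner satisfies*

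$$\mathcal E(P)\le266\sqrt{\frac{BL}{\rho k}}.$$

Both statements are proved in the appendix. At $B=0$ the corollary gives Bayes consistency for every $k$.

## 5. Optimality of ignoring the mechanism

We now ask whether modelling the annotator could give a better guarantee. Fix any design $\mu$, covering or not. Let $\mathcal C(\mu,B)$ contain all $P$ for which $P(z\mid x)=\mu(z)$ and $I(y;z\mid x)\le B$. The following quantity $\omega_\mu$ is a modulus of continuity in the sense of Donoho and Liu (1991).

**Definition 9** *Let $z\sim\mu$. Define*

$$\omega_\mu(B)=\max\Big\{\frac1k\sum_v\mathbb E(f_v-g_v):\ f_z=g_z,\ \ I(f;z)+I(g;z)\le2B\Big\},$$

$$\beta_\mu(B)=\max\Big\{\frac{\mathbb E|S|}k:\ S\cap z=\emptyset,\ \ I(S;z)\le B\Big\}.$$

*The maxima range over random $f,g\in\{0,1\}^{\mathcal V}$ and $S\subseteq\mathcal V$, jointly distributed with $z$.*

Thus $\beta_\mu(B)$ is the relative size of the largest blind spot of the annotator that can be described with $B$ nats. By compactness, the maxima are attained and $\omega_\mu$ is right continuous. It is nondecreasing, and it is concave because mutual information is convex in the channel.

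**Theorem 10** *Let $\mu$ be any design and $B\ge0$.*

1. *For every finite label set, every loss (1) and every $P\in\mathcal C(\mu,B)$, the likelihood learner has $\mathcal E(P)\le2\omega_\mu(B)$.*
2. *For the binary Hamming loss, every learner, even one that knows $\mu$ and $B$, has $\mathcal E(P)\ge\omega_\mu(B)/2$ for some $P\in\mathcal C(\mu,B)$.*

PROOF: For part 1, apply Lemma 5 with $s=z\sim\mu$. Take $f,g$ as in the proof of Theorem 4. Round their coordinates to $\{0,1\}$ with one independent threshold, uniform on $[0,1]$. This preserves their means and their agreement on $z$, and does not increase either mutual information. Definition 9, its symmetry in $f,g$, and concavity yield

$$|R(h)-R_q(h)|\le\omega_\mu\Big(\frac{B+K(q)}2\Big).$$

The claim follows from right continuity and from (7) in the appendix, whose proof does not use covering.

For part 2, let $(f,g)$ attain $\omega_\mu(B)$, and make $x$ constant. Toss an independent fair coin. Under $P_+$ set $y=f$ on heads and $y=\mathbf 1-g$ on tails. Under $P_-$ set $y=g$ on heads and $y=\mathbf 1-f$ on tails. Both distributions lie in $\mathcal C(\mu,B)$ by convexity, and they generate the same distribution of annotations.

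Put $d_v=\mathbb E(f_v-g_v)$. Then $P_\pm(y_v=1)=(1\pm d_v)/2$. The excess risks of any decision under $P_+$ and $P_-$ therefore sum to $k^{-1}\sum_v|d_v|\ge\omega_\mu(B)$. The same holds for the expected excess risks of any learner, at every sample size. ■

If $\mu$ is $\rho$-covering, every member of $\mathcal C(\mu,B)$ has property $A(\rho,B)$. The next theorem therefore shows that Corollary 8 is sharp in all three parameters.

**Theorem 11** *There is an absolute constant $c>0$ such that, whenever $\rho k\ge L$ and $B\ge0$, some $\rho$-covering design satisfies $\omega_\mu(B)\ge c\min\{1,\sqrt{BL/(\rho k)}\}$. Consequently, in this range and for the binary Hamming loss,*

$$\inf_{\text{learners}}\ \sup_{P\text{ with }A(\rho,B)}\mathcal E(P)=\Theta\left(\min\left\{1,\sqrt{\frac{B\log(e/\rho)}{\rho k}}\right\}\right).$$

Covering is only a sufficient condition. The exact requirement for tolerating every sublinear dependence is the absence of large blind spots with short descriptions.

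**Theorem 12** *For any sequence of designs $\mu_k$ on $k$ parts, the following are equivalent.*

1. *For every $B_k=o(k)$, the minimax limiting excess risk over $\mathcal C(\mu_k,B_k)$ for the binary Hamming loss tends to zero.*
2. *For every $B_k=o(k)$, the limiting excess risk of the likelihood learner tends to zero, uniformly over $\mathcal C(\mu_k,B_k)$, finite label sets and losses (1).*
3. *For every $B_k=o(k)$, we have $\beta_{\mu_k}(B_k)\to0$.*

Theorems 11 and 12 are proved in the appendix.

### 5.1. Two examples in which one bit is too much

**The partial loss.** The loss $\ell^p(a,t)=k^{-1}\sum_{v\in z}\ell_v(y_v,t_v)$ of Antoniuk et al. (2015) does not share the robustness of the likelihood.

**Proposition 13** *For every $k$ there is a distribution with property $A(1/8,\log2)$ such that, for the binary Hamming loss, convergence of the partial risk to its minimum forces the excess risk to converge to $1/3$.*

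PROOF: Let $x$ be constant and let all labels equal one bit $u$, with $P(u=1)=2/3$. Annotate the parts independently, with probability $1/8$ if $u=1$ and $1/2$ if $u=0$. The property holds by the second example of Section 3.

At each part, the decisions $0$ and $1$ have partial risks $1/12$ and $1/6$, but true risks $2/3$ and $1/3$. Minimizing the partial risk therefore drives the fraction of parts with the wrong decision to one. ■

The same failure affects every surrogate calibrated with respect to $\ell^p$, including the ramp loss. By Corollary 8, the likelihood learner has limiting excess risk $O(k^{-1/2})$ on all distributions with this property.

**Annotating the left or the right half.** Antoniuk et al. suggest annotating one of two fixed halves of the facial landmarks, each with probability $1/2$. The choice $S=\mathcal V\setminus z$ gives $\beta_\mu(\log2)\ge1/2$. Taking $f=\mathbf 1_S$ and $g=0$ in Theorem 10 shows that half a bit of mutual information can force excess risk $1/4$ on any learner, however large $k$ is. A uniformly random half uses the same number of labels and is $1/2$-covering, so it tolerates every $B=o(k)$.

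## 6. Conclusions

Under a covering condition with $\rho k\ge\log(e/\rho)$, we have determined up to constants the worst-case limiting cost of label-dependent annotation for normalized additive losses. It is attained by a learner that does not model the annotator. For a fixed design and a bound on mutual information, knowing the design and the bound improves the worst-case binary Hamming guarantee by at most a factor of four. The choice of design can matter much more than that.

For fixed $k$ and $B>0$, some bias is unavoidable in the worst case. The bound $B$ remains an assumption, since it concerns labels that are not observed. We have not optimized the numerical constants.

## Appendix A. Proofs

We begin with two lemmas needed for Lemma 6. The first uses the random-subset argument of Impagliazzo and Kabanets (2010).

**Lemma 14** *Let $\mu$ be $\rho$-covering and $s\sim\nu$. Every random set $S\subseteq\mathcal V$ satisfies*

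$$\rho\,\mathbb E|S|\le3\big(I(S;s)+\mathrm{KL}(\nu\|\mu)+\mathbb E|S\cap s|\big).$$

PROOF: Fix a set $S$, and let $S'$ retain each of its elements independently with probability $1/2$. For an independent $s\sim\mu$,

$$\mathbb E\,2^{-|S\cap s|}=\Pr(S'\cap s=\emptyset)\le\Big(\frac{1+e^{-\rho}}2\Big)^{|S|}\le e^{-\rho|S|/3}.$$

The last step holds because $-\log((1+e^{-\rho})/2)$ is concave, vanishes at $0$, and exceeds $1/3$ at $1$.

Now apply the Donsker–Varadhan inequality $\mathbb E_UF\le\mathrm{KL}(U\|W)+\log\mathbb E_We^F$. Take $U$ to be the distribution of $(S,s)$, take $W$ to be the product of the distribution of $S$ with $\mu$, and set $F=\rho|S|/3-|S\cap s|\log2$. We have $\mathbb E_We^F\le1$ and $\mathrm{KL}(U\|W)=I(S;s)+\mathrm{KL}(\nu\|\mu)$. ■

The second is an information-theoretic use of Maurey's empirical method (Pisier, 1981).

**Lemma 15** *Let $s$ be any random set, and let $f,g\in[0,1]^{\mathcal V}$ be finitely valued and agree on $s$. Put $\Delta_v=\mathbb E[f_v-g_v\mid s]$. For $t>0$ and an integer $n\ge1$, put $\theta=2e^{-nt^2/4}$. There is a random set $S$ such that:*

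- *$I(S;s)\le n\,(I(f;s)+I(g;s))$;*
- *$\Pr(v\in S\mid s)\le\theta$ whenever $v\in s$;*
- *$\Pr(v\in S\mid s)\ge1-\theta$ whenever $|\Delta_v|\ge t$.*

PROOF: Given $s$, draw $n$ copies $f^i$ from the conditional distribution of $f$ and $n$ copies $g^i$ from that of $g$, all $2n$ independently. Put

$$\hat\Delta=\frac1n\sum_{i=1}^n(f^i-g^i),\qquad S=\{v:|\hat\Delta_v|\ge t/2\}.$$

The information that conditionally independent variables carry about $s$ is at most the sum of their individual informations. This gives the first claim. Hoeffding's inequality gives $\Pr(|\hat\Delta_v-\Delta_v|\ge t/2\mid s)\le\theta$. Since $\Delta_v=0$ for $v\in s$, the other two claims follow. ■

PROOF OF LEMMA 6: We may assume $J>0$, since $J=0$ follows by a limit. Put $\varepsilon=\sqrt{JL/(\rho k)}$ and assume $\varepsilon<1$, as otherwise there is nothing to prove. Let $F(t)=k^{-1}\sum_v\Pr(|\Delta_v|\ge t)$. Lemmas 14 and 15 give

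$$(1-\theta)F(t)\le\frac{\mathbb E|S|}k\le\frac{3(nJ+k\theta)}{\rho k}.$$

For $t\in[\varepsilon,1]$ choose

$$n=\Big\lceil\frac4{t^2}\log\frac{4t^2}{\rho\varepsilon^2}\Big\rceil\le\frac L{t^2}\Big(7+8\log\frac t\varepsilon\Big).$$

Then $\theta\le\rho\varepsilon^2/(2t^2)\le1/2$, and hence

$$F(t)\le\frac{6n\varepsilon^2}L+\frac{3\varepsilon^2}{t^2}\le\frac{\varepsilon^2}{t^2}\Big(45+48\log\frac t\varepsilon\Big).$$

The quantity to be bounded is $\int_0^1F(t)\,dt\le\varepsilon+45\varepsilon+48\varepsilon=94\varepsilon$. ■

We next control the fitted model.

**Lemma 16** *Suppose (2) holds for some reference mechanism, covering or not. Let $\mathcal Q,b,\alpha$ be as in Theorem 7, and put $u=\log(2|\mathcal Q|/\delta)$. With probability at least $1-\delta/2$, for all $\gamma\in(0,1/2]$,*

$$(1-\gamma)K(\hat q)\le(1+\gamma)(B+\alpha)+2\gamma+\frac{2bku}{\gamma m}.$$

PROOF: Let $q^0$ attain $\alpha$, so that $K(q^0)\le B+\alpha$ by (3). Let $r_q$ be the logarithm whose expectation defines $K(q)$. Since $\mathbb Ee^{-r_q}\le1$ and $\max\{\log w,0\}\le w/e$, we have $\mathbb E|r_q|\le K(q)+2/e$.

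The variable $Z_q=r_q-r_{q^0}=\log(q^0_z/q_z)$ satisfies $|Z_q|\le bk$. It follows that

$$\mathbb EZ_q=K(q)-K(q^0),\qquad \mathbb EZ_q^2\le bkW_q,\qquad W_q=K(q)+K(q^0)+2.$$

Let $\bar Z_q$ be its empirical mean. Bernstein's inequality and a union bound show that, with probability at least $1-\delta/2$, all $q\in\mathcal Q$ satisfy

$$\mathbb EZ_q-\bar Z_q\le\sqrt{\frac{2bkW_qu}m}+\frac{4bku}{3m}\le\gamma W_q+\frac{2bku}{\gamma m}.$$

We have $\bar Z_{\hat q}\le0$ by the choice of $\hat q$. Rearranging proves the lemma. ■

PROOF OF THEOREM 7: Given the first half of the sample, the completed examples are i.i.d. with risk $R_{\hat q}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,

$$R(\hat h)-\min_{\mathcal H}R\le2\sup_h|R(h)-R_{\hat q}(h)|+\sqrt{\frac{2\log(4|\mathcal H|/\delta)}m}. \tag{6}$$

Lemma 16 with $\gamma=1/2$ gives $K(\hat q)\le3(B+\alpha)+2+8bku/m$. Insert this into (5). ■

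PROOF OF COROLLARY 8: Let $p_j$ be the conditional distribution of $y$ given the cell of $\Pi_j$. Martingale convergence gives $p_j\to p$ almost surely. Hence $\min_{\mathcal H_j}R\to R_*$. By boundedness and continuity of the entropy $H$, also

$$\mathbb E\,\mathrm{KL}(p\|p_j)=H(y\mid\Pi_j)-H(y\mid x)\to0.$$

Rounding gives a model in $\mathcal Q_j$ bounded below by $(1-|\mathcal Y|^k2^{-j})p_j$. Thus the approximation error $\alpha$ of $\mathcal Q_j$ tends to zero.

Apply Lemma 16 and (6) with $bk=j\log2$, $\delta=1/m$ and $\gamma=m^{-1/8}$. With probability at least $1-1/m$,

$$K(\hat q)\le B+o(1),\qquad R(\hat h)-R_*\le2\sup_h|R(h)-R_{\hat q}(h)|+o(1), \tag{7}$$

where the $o(1)$ terms are deterministic. The corollary follows from (5), boundedness of the loss, and $188\sqrt2<266$. ■

The logarithm in Theorem 11 comes from the forbidden intersection theorem of Frankl and Rödl (1987, Theorem 1.5). We use the following case. There is $\tau\in(0,1/2]$ such that, for every positive multiple $n$ of $8$, if $\mathcal F,\mathcal G$ are families of subsets of $[n]$ with $|F\cap G|\ne n/8$ for all $F\in\mathcal F$ and $G\in\mathcal G$, then

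$$|\mathcal F||\mathcal G|\le4^ne^{-4\tau n}. \tag{8}$$

**Lemma 17** *Let $\mathcal W$ consist of the $N_n=\binom n{n/2}$ subsets of $[n]$ of size $n/2$. Let $\xi$ be a uniformly random subset of $[n]$, and put $s=\{v\in\mathcal W:|v\cap\xi|=n/8\}$. For all sufficiently large multiples $n$ of $8$, this design is $(\tau n/N_n)$-covering.*

PROOF: For nonempty $S\subseteq\mathcal W$, put $d=|S|/N_n$ and $u(S)=\Pr(s\cap S=\emptyset)$. We must show $u(S)\le e^{-\tau nd}$.

Apply (8) to $S$ and the family of those $\xi$ for which $s$ misses $S$. Since $N_n\ge2^n/(n+1)$, this gives $u(S)\,d\le e^{-3\tau n}$ for large $n$. If $d\ge e^{-2\tau n}$, then $u(S)\le e^{-\tau n}$ and we are done.

Otherwise put $r=\lceil e^{-\tau n}/d\rceil\le2e^{-\tau n}/d$. The union of the images of $S$ under $r$ independent uniform permutations of $[n]$ has expected density

$$1-(1-d)^r\ge e^{-\tau n}/2\ge e^{-2\tau n}.$$

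Fix a union with at least this density. By the first case, $s$ meets it with probability at least $1/2$. By symmetry, $s$ meets each image with probability $1-u(S)$. Therefore

$$1-u(S)\ge\frac1{2r}\ge\frac{de^{\tau n}}4\ge\tau nd$$

for large $n$, which implies the claim. ■

PROOF OF THEOREM 11: We first obtain the bound without the logarithm. Annotate the parts independently with probability $1-e^{-\rho}\le\rho$; this design is $\rho$-covering. Let $g$ consist of fair independent bits, independent of $z$. Let $f=g$ on $z$, and let the other coordinates of $f$ be independent bits with mean $1/2+\varepsilon$, where $\varepsilon=\min\{1/4,\sqrt{B/(2\rho k)}\}$. Then $I(g;z)=0$ and

$$I(f;z)\le\rho k\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\varepsilon)\big)\le3\rho k\varepsilon^2\le2B.$$

Hence $\omega_\mu(B)\ge\varepsilon/e$. This proves the claim when $\rho$ exceeds any fixed positive constant.

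For small $\rho$, let $n$ be the largest multiple of $8$ with $\tau n/N_n\ge\rho$, and write $N=N_n$. Then $n\to\infty$ as $\rho\to0$. Since $N_{n+8}\le256N_n$,

$$\frac{\tau n}{256\rho}<N\le\frac{\tau n}\rho.$$

Together with $2^n/(n+1)\le N\le2^n$, this gives $L\le n\le2L$ for small $\rho$. Thus $\tau L/(256\rho)<N\le L/\rho\le k$.

Form $M=\lfloor k/N\rfloor$ disjoint blocks of $N$ parts. They contain at least half of all parts, and $M\le256\rho k/(\tau L)$. Use the design of Lemma 17 independently in each block. Always annotate the leftover parts, and set $f=g=0$ on them. The resulting design is $\rho$-covering.

In each block let $G$ be an independent standard Gaussian vector in $\mathbb R^n$. With $\varepsilon=\min\{1,\sqrt{4B/M}\}$, define

$$G'_i=G_i+\frac\varepsilon{\sqrt n}\Big(\mathbf 1[i\in\xi]-\frac14\Big),\qquad g_v=\mathbf 1\Big[\sum_{i\in v}G_i>0\Big],\qquad f_v=\mathbf 1\Big[\sum_{i\in v}G'_i>0\Big].$$

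The two sums differ by $\varepsilon(|v\cap\xi|-n/8)/\sqrt n$. Hence $f$ and $g$ agree on every annotated part. Again $I(g;z)=0$. The shift $G'-G$ has norm at most $\varepsilon$, so $I(G';\xi)\le\varepsilon^2/2$ in each block. Therefore $I(f;z)\le M\varepsilon^2/2\le2B$.

Finally, $D=|v\cap\xi|/n-1/4$ is symmetric about zero and $|D|\le1/4$. With $\Phi$ the standard normal distribution function,

$$\mathbb E(f_v-g_v)=\mathbb E\Big[\Phi\big(\sqrt2\,\varepsilon(D+\tfrac18)\big)-\Phi\big(\sqrt2\,\varepsilon D\big)\Big]\ge\frac{\sqrt2\,\varepsilon}8\,\Phi'\Big(\frac{3\sqrt2}8\Big)\ge\frac\varepsilon{20}.$$

Thus $\omega_\mu(B)\ge\varepsilon/40$, and the bound on $M$ gives the first claim. The minimax rate follows from Theorem 10 and Corollary 8. ■

PROOF OF THEOREM 12: By Theorem 10, each of statements 1 and 2 is equivalent to $\omega_{\mu_k}(B_k)\to0$ for all $B_k=o(k)$. The choice $f=\mathbf 1_S$, $g=0$ gives $\beta_\mu(2B)\le\omega_\mu(B)$, so either statement implies statement 3.

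Conversely, let $(f,g)$ attain $\omega_\mu(B)$. Take $S$ from Lemma 15 with $s=z$ and $\theta\le1/2$, and put $S'=S\setminus z$. Each part belongs to $S\cap z$ with probability at most $\theta$. Writing $H_2$ for binary entropy, we get

$$I(S';z)\le I(S;z)+H(S\cap z)\le2nB+kH_2(\theta).$$

A part with $|\Delta_v|\ge t$ lies outside $z$, so it belongs to $S'$ with conditional probability at least $1-\theta$. It follows that

$$\omega_\mu(B)\le t+\frac1k\sum_v\Pr(|\Delta_v|\ge t)\le t+\theta+\beta_\mu\big(2nB+kH_2(\theta)\big).$$

Given $B_k=o(k)$, choose $n_k\to\infty$ with $n_kB_k=o(k)$, and put $t_k=n_k^{-1/4}$. Then $t_k$ and $\theta_k$ tend to zero, and the argument of $\beta_{\mu_k}$ is $o(k)$. Statement 3 now gives $\omega_{\mu_k}(B_k)\to0$. ■

## References

K. Antoniuk, V. Franc, and V. Hlaváč. Consistency of structured output learning with missing labels. In *Proc. of ACML*, pages 81–95, 2015.

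S. Chatterjee. A deterministic theory of low rank matrix completion. *IEEE Transactions on Information Theory*, 66, 2020.

B.-E. Chérief-Abdellatif and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449, 2026.

L. M. Collins, J. L. Schafer, and C.-M. Kam. A comparison of inclusive and restrictive strategies in modern missing data procedures. *Psychological Methods*, 6, 2001.

J. Copas and S. Eguchi. Local model uncertainty and incomplete-data bias. *Journal of the Royal Statistical Society B*, 67, 2005.

I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement 1, 1984.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

P. Frankl and V. Rödl. Forbidden intersections. *Transactions of the American Mathematical Society*, 300:259–286, 1987.

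R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. In *Proc. of RANDOM*, 2010.

Y. Jedra, S. Mann, C. Park, and D. Shah. Exploiting observation bias to improve matrix completion. arXiv:2306.04775, 2023.

T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.

W. Ma and G. H. Chen. Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. In *Proc. of NeurIPS*, 2019.

K. Morikawa, Y. Kano, and S. Sugasawa. On ignorability beyond missing at random: completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

D. B. Rubin. Inference and missing data. *Biometrika*, 63:581–592, 1976.

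D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *Proc. of AISTATS*, 2016.

M. Talagrand. Are many small sets explicitly small? In *Proc. of STOC*, 2010.

Y. Tsuboi, H. Kashima, S. Mori, H. Oda, and Y. Matsumoto. Training conditional random fields using incomplete annotations. In *Proc. of COLING*, 2008.

K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.

Y. Wang and D. M. Blei. The blessings of multiple causes. *Journal of the American Statistical Association*, 114, 2019.

Y. Zou, H. Hu, G. Kremling, and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.
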